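# The Exact Measurement Threshold for Recovery from Nonlinear Observations using Black-Box Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, including the leading constant, how many nonlinear Gaussian measurements are needed to recover a signal in the range of a generative model that is used as a black box. Let the model be $L$-Lipschitz on the $k$-dimensional ball of radius $r$, and put $H=k\log(Lr)$. For every single index model and every accuracy $\varepsilon$, the threshold is $2H/\Lambda(\varepsilon)$ measurements, where $\Lambda$ is an explicit functional of the nonlinearity. Above the threshold, recovery is possible without knowing the nonlinearity, in polynomial time with the model's denoiser and in subexponential time with projections onto its range alone. Projections suffice in polynomial time above twice the threshold. Below the threshold, every algorithm needs $e^{\Omega(H)}$ queries to some such model, even with a known nonlinearity and unlimited computation. The lower bound is unconditional. As a consequence, the non-iterative estimator of Liu and Liu, applied to suitably transformed observations, attains the exact threshold for positive correlation with the signal.

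## 1 Introduction

Compressed sensing recovers a structured vector $x\in\mathbb R^n$ from $m\ll n$ measurements. We consider observations
$$y_i=f_i(\langle a_i,x\rangle),\qquad i=1,\dots,m. \tag{1}$$
The rows $a_i$ of $A\in\mathbb R^{m\times n}$ are independent standard Gaussian vectors. The $f_i$ are i.i.d. copies of an unknown random function $f:\mathbb R\to\mathbb R$, called the link, and are independent of $A$. The signal lies in the range of a generative model $G$.

General-purpose methods for this problem use $G$ through a subroutine, such as a projection or a denoiser. We ask how few measurements any such method can use. Two lines of work lead to this question.

### 1.1 Nonlinear Measurement Models

The usual approach to the single index model (1) treats it as a noisy linear model with slope $\mu=\mathbb E[gf(g)]$, where $g\sim\mathcal N(0,1)$ [3, 4]. When $\mu\ne0$, this gives errors of order $m^{-1/2}$, and uniform versions are also known [5, 6]. The linearization can be wasteful. Quantized measurements allow errors of order nearly $m^{-1}$ [7], and transforming the observations can reveal a signal even when $\mu=0$ [8].

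Approximate message passing (AMP) gives sharper results for known links [9]. Its thresholds are tied to denoising risks [10]. They have been computed for sublinear sparsity [11] and for sparse superposition codes [12]. The Fisher information formula of [12] is the closest predecessor of our formula. AMP is optimal among first-order methods [13], but its optimality among efficient algorithms, at the level of constants, is a major open question [14].

### 1.2 Inverse Problems using Generative Models

Bora et al. [2] showed that $O(k\log(Lr))$ linear measurements give any fixed accuracy, and this order is necessary [15, 16]. Projected gradient descent attains it, given the projection $\mathcal P_G$ onto the range [17]. Liu and Liu [1] proved that the single projection $\mathcal P_G(A^Ty/m)$, which they call OneShot, has error of order roughly $\sqrt{k\log(Lr)/m}$ whenever $\mu\neq0$ and $\mathbb Ef(g)^4<\infty$. They asked for a matching information-theoretic lower bound, and they observed experimentally that iterating often brings no gain.

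For links resembling phase retrieval, exhaustive search succeeds with $O(k\log(Lr))$ measurements [18], whereas projection-based methods assume a good initialization [19]. Posterior sampling has near-optimal sample complexity for linear and $1$-bit observations [20, 21]. It can be intractable even given a diffusion model [22], although it is efficient for certain sparse priors [23]. These results do not identify the best performance attainable with the subroutines that the algorithms use.

### 1.3 Contributions

- We find the exact threshold for recovery with subexponentially many queries, for every link and every fixed accuracy (Theorem 1). The link needs no moment, smoothness or monotonicity assumption, and $\mu$ may vanish. Not knowing the link does not change the threshold.
- We prove the converse against all algorithms that query the generator, its projection and its denoiser. In this model, a threshold of AMP type is therefore optimal without any hardness conjecture.
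- We show that projections alone attain the sharp Gaussian denoising error $2H\sigma^2$ in subexponential time (Theorem 2). The usual bound for one projection is $8H\sigma^2$.
- We show that one projection attains the exact threshold for positive correlation (Corollary 1).

## 2 Problem Formulation

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $B_2^k(r)$ for the ball of radius $r$ in $\mathbb R^k$, and $\mathcal S^{n-1}$ for the unit sphere. The symbols $g,g'$ denote independent standard Gaussian variables of the appropriate dimension. Logarithms are natural. An unknown link can absorb the scale and the sign of $x$, so we measure the error of a unit vector $u$ by
$$\operatorname{err}(u)=\sqrt{1-\langle u,x\rangle^2}.$$

### 2.2 Setup

Let $G:B_2^k(r)\to\mathcal S^{n-1}$ be $L$-Lipschitz, with range $\mathcal R(G)$, and let $x\in\mathcal R(G)$ be fixed. Put $H=k\log(Lr)$. All limits are taken in the regime
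$$Lr\to\infty,\qquad \frac nH\to\infty,\qquad \frac{\log n}{H}\to0,\qquad \frac mH\to\alpha\in(0,\infty), \tag{2}$$
with the link fixed. They are uniform in $G$ and $x$.

An algorithm receives $(A,y)$ and the parameters $k,L,r$. It accesses $G$ through three oracles.

1. **Evaluation** returns $G(z)$ for a given $z$.
2. **Projection** returns, for a given $b\in\mathbb R^n$, the lexicographically first minimizer $z$ of $\|G(z)-b\|$, together with $\mathcal P_G(b)=G(z)$.
3. **Denoising** returns $D(b,\sigma)=\mathbb E[w\mid w+\sigma g=b]$ for given $b$ and $\sigma$. Here $w\sim\pi$, the image under $G$ of the uniform law on $B_2^k(r)$. This is the function that a diffusion model for $\pi$ learns. To model finite precision, each answer carries independent $\mathcal N(0,n^{-C}I_n)$ noise, for an arbitrary fixed $C\ge2$.

Real arithmetic, random draws and oracle calls each take unit time.

Let $\omega,\zeta$ be independent standard normal variables. For $s\in(0,1]$, put $y=f(\sqrt{1-s^2}\,\omega+s\zeta)$ and define
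$$\lambda(s)=\mathbb E\big[(\mathbb E[\zeta\mid y,\omega])^2\big],\qquad \Lambda(\varepsilon)=\min_{\varepsilon\le s\le1}\lambda(s). \tag{3}$$
The function $\lambda$ takes values in $[0,1]$ and is continuous (Lemma 5). If an estimate has error $s$, then $\omega$ is its measurement and $\zeta$ is the measurement of the missing direction. Thus $\lambda(s)$ is the fraction of the variance of $\zeta$ that an observation explains.

## 3 Main Theorem

**Theorem 1.** *Fix any link $f$ and any $\varepsilon\in(0,1)$, and assume (2).*

*(i) If $\alpha\Lambda(\varepsilon)>2$, one can compute a unit vector $\hat x$ with $\mathbb P(\operatorname{err}(\hat x)\le\varepsilon)\to1$ in either of the following ways:*

- *in time $n^{O(1)}$, using only the denoising oracle;*
- *in time $e^{\gamma H}$ for any fixed $\gamma>0$, using only the projection oracle.*

*If $\alpha\Lambda(\varepsilon)>4$, the projection oracle and time $n^{O(1)}$ suffice. The algorithms use $\alpha$, $\varepsilon$ and a lower bound on the margin in the inequality, but no other information about $f$.*

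*(ii) Suppose that $\alpha\lambda(s)<2$ for some $s\in(0,1]$. Then there is $c_0>0$ with the following property. For every algorithm making at most $e^{c_0H}$ queries to the three oracles, there are $G$ and $x\in\mathcal R(G)$ such that $\operatorname{err}(\hat x)\ge s-o(1)$ with probability tending to one. The algorithm may know $f$ and use unlimited computation. In particular, if $\alpha\Lambda(\varepsilon)<2$, there are instances on which $\mathbb P(\operatorname{err}(\hat x)\le\varepsilon)\to0$.*

The threshold is therefore
$$m^*(\varepsilon)=\frac{2k\log(Lr)}{\Lambda(\varepsilon)}. \tag{4}$$

The converse concerns black-box access and the worst model with given $k,L,r$. It does not exclude better algorithms that exploit the weights of a particular network. The exponents in the polynomial running times depend on $\varepsilon$ and on the margin, and we do not claim that the algorithms are practical.

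### 3.1 Proof Outline of Theorem 1

Complete proofs are in the supplementary material. The upper bound rests on the following result.

**Theorem 2.** *Fix $B,\eta,\gamma>0$. There are $p>0$ and randomized procedures such that the following holds for all large $H$. Given $\sigma$ with $H\sigma^2\ge1/B$, and given $x+\sigma g$ with $x\in\mathcal R(G)$, they output $c\in\mathbb R^n$ satisfying*
$$\mathbb P\big(\|c-x\|^2\le(\kappa+\eta)H\sigma^2\big)\ge p,$$
*where*

- *(a) $\kappa=2$, using the denoising oracle and time $n^{O(1)}$;*
- *(b) $\kappa=4$, using the projection oracle and time $n^{O(1)}$;*
- *(c) $\kappa=2$, using the projection oracle and time $e^{\gamma H}$.*

Part (a) follows from Verdú's mismatched estimation formula [24], and part (b) adapts greedy $Q$-aggregation [25]. Part (c) requires a new argument.

We split the observation into independent blocks. We maintain a test that distinguishes the blocks from pure noise, and a predictor of each block from the others. If the test rejects predicted blocks, its smoothed gradient improves the predictor. If it accepts them often enough, the Loomis–Whitney inequality produces a stronger test. Both kinds of progress are bounded, so the process ends with a good predictor. Related ideas are local computation on one-inclusion graphs [26] and boosting proofs of regularity lemmas [27].

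*Proof outline of Theorem 1.* From an estimate with error $s$, one step of generalized AMP produces a Gaussian observation of $x$ with $\sigma^2\approx s^2/(m\lambda(s))$. By Theorem 2, the squared error then shrinks by the factor $\kappa/(\alpha\lambda(s))$. Our denoisers have no regularity, and the link is unknown, so standard state evolution does not apply. However, all correction terms lie in known subspaces of bounded dimension. We enumerate them and choose among the resulting candidates on a small validation set.

For the converse, the range of $G$ consists of $e^{(1-o(1))H}$ arcs that leave a common point in random directions. The signal is the tip of one arc. A query detects that arc only if its correlation with the arc's direction reaches about $\sqrt{2H/n}$. Except with exponentially small probability, a query computed from the data has correlation at most about $\sqrt{m\lambda(s)/n}$. Comparing these quantities gives (ii). ∎

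### 3.2 A Consequence for Non-Iterative Recovery

**Corollary 1.** *Assume (2). Let $T(y)=\mathbb E[g\mid f(g)=y]$, applied entrywise, and let $\hat x=\mathcal P_G(A^TT(y)/m)$. If $\alpha\lambda(1)>2$, then*
$$\langle\hat x,x\rangle\ge\frac{\alpha\lambda(1)-2}{\alpha\lambda(1)+2}-o_{\mathbb P}(1).$$
*If $\alpha\lambda(1)<2$, every algorithm making at most $e^{c_0H}$ queries has correlation $o_{\mathbb P}(1)$ with $x$ on some instance.*

Thus, in the worst case over $G$, one projection finds a positive correlation with as few measurements as any subexponential number of queries.

## 4 Examples

Below, $e$ is an independent standard normal variable, and $\phi,\Phi$ are its density and distribution function. Limits in $\varepsilon$ are taken after (2).

**Linear measurements.** For $f(g)=g+\varsigma e$, we have $\lambda(s)=s^2/(s^2+\varsigma^2)$. Hence $m^*(\varepsilon)=2H(1+\varsigma^2/\varepsilon^2)$.

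**$1$-bit measurements.** For $f(g)=\operatorname{sign}(g+\varsigma e)$,
$$\lambda(s)=\frac{s^2}{s^2+\varsigma^2}\,\mathbb E\frac{\phi(W)^2}{\Phi(W)\Phi(-W)},\qquad W\sim\mathcal N\Big(0,\frac{1-s^2}{s^2+\varsigma^2}\Big).$$
Here $T(y)$ is a positive multiple of $y$. So the unmodified OneShot estimator of [1] attains the threshold $\pi(1+\varsigma^2)H$ for positive correlation. For $\varsigma=0$ and $\varepsilon\to0$,
$$m^*(\varepsilon)\sim\frac{2\sqrt{2\pi}}{\int\phi^2/(\Phi(1-\Phi))}\cdot\frac H\varepsilon\approx\frac{2.78\,H}{\varepsilon}.$$

**Cubic measurements.** For $f(g)=g^3$, we have $\lambda\equiv1$, so $m^*(\varepsilon)=2H$ for every fixed $\varepsilon$. The link $g^3-3g$ has $\mu=0$. Its value determines $g$ whenever $|g|>2$, so $\lambda$ is positive and $m^*(\varepsilon)$ is still a finite multiple of $H$.

**Even links.** Here $\lambda(1)=0$, so no constant $\alpha$ suffices. Since exhaustive search solves phase retrieval with $O(H)$ measurements [18], the barrier (4) is computational in general.

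## 5 Conclusion and Future Work

For every single index model, the function $\lambda$ determines the number of measurements needed for recovery with a black-box generative prior. One question remains open in our analysis: whether projections alone suffice in polynomial time when $2<\alpha\Lambda(\varepsilon)\le4$. It would also be useful to find a practical algorithm at the threshold and to treat non-Gaussian measurements.

# Supplementary Material

## A Overview

Appendix B proves Theorem 2. Appendices C and D prove the two parts of Theorem 1, and Appendix E proves Corollary 1. Auxiliary notation is local to each appendix, and $H$ is always assumed to be large.

## B Proof of Theorem 2 (Denoising)

### B.1 Auxiliary Results for Proving Theorem 2

**Lemma 1.** *If $F:B_2^k(r)\to\mathbb R^n$ is $L$-Lipschitz and $0\le\beta=O(\sqrt H)$, then*
$$\log\mathbb E\exp\sup_z\Big(\beta\langle g,F(z)\rangle-\frac{\beta^2}2\|F(z)\|^2\Big)\le(1+o(1))H.$$

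*Proof.* Vitale [28] proved that every bounded centered Gaussian process satisfies
$$\mathbb E\exp\sup_z\big(X_z-\tfrac12\mathbb EX_z^2\big)\le\exp\big(\mathbb E\sup_zX_z\big).$$
Cover the domain by at most $(1+2Lr)^k$ balls of radius $1/L$. On each ball, the Sudakov–Fernique inequality gives $\mathbb E\sup\langle g,F(z)\rangle\le\sqrt k$. Summing over the balls bounds the left side by $k\log(1+2Lr)+\beta\sqrt k$. Finally, $k=o(H)$. ∎

For $\varphi:\mathbb R^n\to[0,1]$ and $\rho\in(0,1)$, let $\mathsf U_\rho\varphi(g)=\mathbb E_{g'}\varphi(\rho g+\sqrt{1-\rho^2}g')$. Borell's reverse hypercontractivity [29] states that $\|\mathsf U_\rho\varphi\|_{q_1}\ge\|\varphi\|_{q_2}$ under the Gaussian measure, whenever $q_1<q_2<1$ and $\rho^2\le(1-q_2)/(1-q_1)$. Take $q_1=1-1/\rho$ and $q_2=1-\rho$, and use $\varphi^{q_2}\ge\varphi$. This gives the first inequality below, and Jensen's inequality gives the second:
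$$\mathbb E(\mathsf U_\rho\varphi)^{-(1-\rho)/\rho}\le(\mathbb E\varphi)^{-1/\rho},\qquad \mathbb E\log\mathsf U_\rho\varphi\ge\frac{\log\mathbb E\varphi}{1-\rho}. \tag{5}$$

**Lemma 2 (Amplification).** *Fix $\rho\in(0,1)$. Suppose that a randomized procedure, on input $\xi+(\sigma/\rho)g$, outputs a point of a fixed set $\mathcal X$ with probability at least $p$. For $\delta\in(0,1)$, one can produce a list by calling it $(2/(p\delta))^{O(1)}$ times, with the following guarantee. There is a set $\Omega$ of Gaussian measure at least $1-\delta$ such that, on every input within distance $\sigma$ of $\xi+\sigma\Omega$, the list meets $\mathcal X$ with probability at least $1-\delta$.*

*Proof.* Let $\varphi(g)$ be the success probability on input $\xi+(\sigma/\rho)g$. Put $\Omega=\{\mathsf U_\rho\varphi\ge(p\delta)^{1/(1-\rho)}\}$. By (5) and Markov's inequality, its complement has measure at most $\delta^{1/\rho}\le\delta$.

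Add $(\sigma/\rho)\sqrt{1-\rho^2}\,g'$ to the input and run the procedure. On input $\xi+\sigma g$, this succeeds with probability $\mathsf U_\rho\varphi(g)$. Moving the input by at most $\sigma$ shifts $g'$ by a vector $\Delta$ with $\|\Delta\|^2\le\rho^2/(1-\rho^2)$. By Cauchy–Schwarz, the success probability remains at least $e^{-\|\Delta\|^2}(\mathsf U_\rho\varphi(g))^2$. Independent repetitions finish the proof. ∎

The next lemma turns a test that separates two Gaussians into an improved estimate.

**Lemma 3.** *Fix $B,\tau,\delta>0$, and let $\ell\to\infty$. Suppose that $c$ is known, and that for any $u$ we can flip a coin with bias $\varphi(u)\in[0,1]$. Assume*
$$\|c-\xi\|^2\le B\ell,\qquad \mathbb E\varphi(\xi+g)\ge\delta,\qquad \mathbb E\varphi(c+g)\le e^{-\tau\ell}.$$
*From two independent samples of $\mathcal N(\xi,I_n)$ and $\lceil n^2e^{4\tau\ell}\rceil$ flips, one can compute $c'$ such that, with probability at least $\tau/(4B)$,*
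$$\|c'-\xi\|^2\le\|c-\xi\|^2-\tau\ell/3.$$

*Proof.* Translate so that $c=0$. Put $F=\varphi+e^{-\tau\ell}$. For $t\in[0,1]$, define
$$\Psi_t(u)=\log\mathbb EF\big(u+\sqrt{1-t/2}\,g'\big),\qquad X_t\sim\mathcal N\big(t\xi,\tfrac t2I_n\big).$$
We can sample $X_t$ by multiplying the mean of the two samples by $t$ and adding Gaussian noise of variance $(t-t^2)/2$.

The heat equation gives $\partial_t\Psi_t=-\frac14(\Delta\Psi_t+\|\nabla\Psi_t\|^2)$. With Gaussian integration by parts,
$$\frac d{dt}\mathbb E\Psi_t(X_t)=\mathbb E\Big[\langle\nabla\Psi_t,\xi\rangle-\tfrac14\|\nabla\Psi_t\|^2\Big]=\mathbb E\Big[\|\xi\|^2-\big\|\xi-\tfrac12\nabla\Psi_t(X_t)\big\|^2\Big].$$
We have $\Psi_0(0)\le\log2-\tau\ell$. Also $\mathbb E\Psi_1(X_1)\ge4\log\delta$, by (5) with $\rho=2^{-1/2}$. For uniform $t$, the last bracket therefore has mean at least $\tau\ell-O(1)$. It never exceeds $B\ell$, so it is at least $\tau\ell/2$ with probability at least $\tau/(3B)$.

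It remains to approximate $\nabla\Psi_t=\mathbb E[g'F]/(\sqrt{1-t/2}\,\mathbb EF)$. The numerator has norm at most $2$, and $\mathbb EF\ge e^{-\tau\ell}$. The flips estimate both expectations with root mean square error $O(n^{-1/2}e^{-2\tau\ell})$. Hence they estimate the ratio with error $o_{\mathbb P}(1)$. Take $c'$ to be half of this estimate at $X_t$. ∎

We also use the functional Loomis–Whitney inequality [31].

**Lemma 4.** *Let $U_1,\dots,U_N$ be independent, with $N\ge2$. If $p_i\ge0$ is a function of all of them except $U_i$, then*
$$\mathbb E\prod_ip_i^{1/(N-1)}\le\prod_i(\mathbb Ep_i)^{1/(N-1)}.$$

### B.2 Proof of Parts (a) and (b)

By Markov's inequality, it suffices to obtain $\mathbb E\|c-x\|^2\le(\kappa+o(1))H\sigma^2$.

**Part (a).** Define
$$\psi(t)=-\mathbb E\log\int\exp\Big(\sqrt t\langle g,w-x\rangle-\frac t2\|w-x\|^2\Big)\pi(dw).$$
Gaussian integration by parts gives $\psi'(t)=\frac12\mathbb E\|D(x+t^{-1/2}g,t^{-1/2})-x\|^2$, as in [24].

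Let $\delta=1/\log(Lr)$. The ball of radius $\delta$ around $x$ has $\pi$-measure at least $(\delta/(2Lr))^k$. Restricting the integral to this ball and applying Jensen's inequality gives
$$\psi(\sigma^{-2})\le k\log(2Lr/\delta)+\frac{\delta^2}{2\sigma^2}=(1+o(1))H.$$
Choose $t$ uniformly in $(0,\sigma^{-2})$, add noise to raise the variance to $1/t$, and call the oracle. Since $\psi(0)=0$, the mean squared error is $2\sigma^2\psi(\sigma^{-2})+o(1)$.

**Part (b).** Let $b=x+\sigma g$. For a probability measure $\nu$ on $\mathcal R(G)$ with mean $\bar w_\nu$, put
$$Q(\nu)=\frac12\|b-\bar w_\nu\|^2+\frac12\int\|b-w\|^2\nu(dw).$$
Let $\nu_*$ minimize $Q$, and let $\bar w_*$ be its mean. First-order optimality gives
$$Q(\nu)-Q(\nu_*)\ge\tfrac12\|\bar w_\nu-\bar w_*\|^2. \tag{6}$$
Taking $\nu$ to be the point mass at $x$ and expanding, we get
$$\|\bar w_*-x\|^2\le\int\Big(2\sigma\langle g,w-x\rangle-\tfrac12\|w-x\|^2\Big)\nu_*(dw).$$
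Lemma 1 with $F=G-x$ and $\beta=1/(2\sigma)$ bounds the expectation of the right side by $(4+o(1))H\sigma^2$.

The linearization of $Q$ at $\nu$ is minimized by the point mass at $\mathcal P_G(2b-\bar w_\nu)$. The range has diameter at most $2$, so $n$ Frank–Wolfe steps reach optimality gap $O(1/n)$ [30]. By (6), the resulting mean is within $O(n^{-1/2})$ of $\bar w_*$. ∎

### B.3 Proof of Part (c)

We may assume $\eta<1$, and it suffices to obtain the constant $2+O(\eta)$. Fix $0<\tau<\min(\eta/3,\gamma\eta/40)$, and set
$$J=\lceil3B/\tau\rceil,\quad N=\lceil3J/\eta\rceil,\quad R=\lceil3N/\eta\rceil,\quad \delta=\frac1{20NR},\quad \ell=\frac HN.$$
All of these except $\ell$ are constants.

**Splitting.** One sample of $\mathcal N(\xi,I_n/j)$ can be converted into $j$ independent samples of $\mathcal N(\xi,I_n)$: draw $j$ standard Gaussian vectors, subtract their average, and add the sample to each. Averaging converts them back.

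We may therefore assume that we have $N+3J$ independent blocks with law $\mathcal N(\xi,I_n)$, where
$$\xi=\beta x,\qquad \beta^2=\frac1{(N+3J)\sigma^2}\le B\ell.$$
Call the first $N$ blocks $Y=(Y_1,\dots,Y_N)$, and call the others the *reserve*. It suffices to find, with constant probability, a vector $c$ satisfying
$$\|c-\xi\|^2\le(2+8\eta)\ell, \tag{7}$$
because then $\|c/\beta-x\|^2\le(2+8\eta)(1+\eta)H\sigma^2$.

**Tests and predictors.** We use two kinds of randomized procedures. Every call uses fresh coins.

- A *test of level $v$* reads $N$ vectors and the reserve. For every value of the reserve, it accepts $N$ independent $\mathcal N(0,I_n)$ vectors with probability at most $e^{-v}$.
- A *predictor of order $j$* reads $N-1$ vectors and the first $3j$ reserve blocks, and outputs a list of constant size. If all these inputs are independent $\mathcal N(\xi,I_n)$ vectors, then with probability at least $1-\delta$ the list contains some $c$ with $\|c-\xi\|^2\le e_j:=(B-j\tau/3)\ell$.

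We maintain a predictor of some order $j$, and a test $S$ that reads only the first $3j$ reserve blocks. The initial predictor outputs $\{0\}$ and has order $0$. The initial test accepts $(u_1,\dots,u_N)$ if
$$\max_{w\in\mathcal R(G)}\beta\Big\langle w,\sum_iu_i\Big\rangle-\frac{N\beta^2}2\ge\frac{N\beta^2}2-\frac{\eta H}2.$$
This requires one projection. Taking $w=x$ shows that it accepts $Y$ with probability $1-o(1)$. By Lemma 1 and Markov's inequality, it has level
$$v_0=N\big(\beta^2/2-(1+\eta)\ell\big).$$

**One step.** Let $K$ be the current list size. Run the predictor on $Y_{-i}$, the blocks other than $Y_i$, and let $c_i$ be the member of the list nearest to $\xi$. If $c_1$ satisfies (7) with probability at least $\delta$, we stop. A random member of the list then satisfies (7) with probability at least $\delta/K$.

Suppose that we do not stop. Then $e_j>0$, so $j<J$. Put $\vartheta=\beta^2/2-(1+3\eta)\ell$. Let $S_i(u)$ be the probability, over its coins, that $S$ accepts $Y$ with $Y_i$ replaced by $u$. Define
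$$\varphi_{i,c}(u)=S_i(u)\,\mathbf 1\{\langle c,u\rangle-\|c\|^2/2\le\vartheta\},$$
$$P_i=\mathbb E_g\varphi_{i,c_i}(\xi+g),\qquad Q_i=\mathbb E_g\varphi_{i,c_i}(c_i+g).$$
The function $\varphi_{i,c_i}$ and the variables $c_i,P_i,Q_i$ are independent of $Y_i$. Consider the events
$$\mathcal E_i=\{\|c_i-\xi\|^2\le e_j,\ P_i\ge\delta,\ Q_i\le e^{-\tau\ell}\}.$$

*Case 1: $\mathbb P(\mathcal E_i)>\delta$ for some $i$.* We improve the predictor. Pick a random member $c$ of the list, and apply Lemma 3 to $\varphi_{i,c}$ using the next two reserve blocks. With probability at least $\delta\tau/(4BK)$, the result has squared error at most $e_{j+1}$.

This procedure reads $N+3j+1$ independent blocks. By splitting, it can be run on one Gaussian observation of variance $1/(N+3j+1)$. Take one more reserve block, average all the blocks, and apply Lemma 2 with $\rho^2=(N+3j+1)/(N+3j+2)$ and failure parameter $\delta/2$. The result is a predictor of order $j+1$. We keep the test $S$.

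*Case 2: $\mathbb P(\mathcal E_i)\le\delta$ for all $i$.* We improve the test. Let $M=\lceil e^{2\tau\ell}\rceil$. On input $(u_1,\dots,u_N)$, the new test $S'$ performs the following check for each $i$.

> Run the predictor on $u_{-i}$. For each $c$ in its list, draw $M$ vectors from $\mathcal N(c,I_n)$. The check passes if some draw $u$ satisfies $\langle c,u\rangle-\|c\|^2/2\le\vartheta$ and $S$ accepts with $u$ in place of $u_i$.

The test $S'$ accepts if all $N$ checks pass. We claim that
$$\mathbb P(S'\text{ accepts }Y)\ge\mathbb P(S\text{ accepts }Y)-5N\delta. \tag{8}$$
Fix $i$. Outside an event of probability $2\delta$, we have $(2+8\eta)\ell<\|c_i-\xi\|^2\le e_j$. In that case $\|c_i\|=O(\sqrt\ell)$, and
$$\langle c_i,Y_i\rangle-\frac{\|c_i\|^2}2=\frac{\beta^2-\|c_i-\xi\|^2}2+\langle c_i,Y_i-\xi\rangle\le\vartheta$$
except with probability $o(1)$. The event that this inequality holds, $S$ accepts $Y$, and $P_i<\delta$ has probability $\mathbb E[P_i\mathbf 1\{P_i<\delta\}]\le\delta$. After also excluding $\mathcal E_i$, acceptance of $Y$ by $S$ implies $Q_i>e^{-\tau\ell}$. Check $i$ then fails with probability at most $(1-e^{-\tau\ell})^M=o(1)$. Summing over $i$ proves (8).

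Next, suppose that $S$ has level $v\ge v_0$. Fix the reserve, let the $u_i$ be independent $\mathcal N(0,I_n)$ vectors, and let $p_i(u_{-i})$ be the conditional probability that check $i$ passes. The density of $\mathcal N(c,I_n)$ relative to $\mathcal N(0,I_n)$ is $\exp(\langle c,u\rangle-\|c\|^2/2)$. A union bound therefore gives $\mathbb Ep_i\le KMe^{\vartheta-v}$. The checks use independent coins, so Lemma 4 yields
$$\mathbb P(S'\text{ accepts})=\mathbb E\prod_ip_i\le\mathbb E\prod_ip_i^{1/(N-1)}\le\big(KMe^{\vartheta-v}\big)^{N/(N-1)}.$$
Since $\log(KM)\le\eta\ell$, the test $S'$ has a level $v'$ with
$$v'-v=\frac{v-N(\vartheta+\log(KM))}{N-1}\ge\eta\ell. \tag{9}$$

**Termination.** Case 1 occurs at most $J$ times. Suppose that Case 2 occurs $R$ times. By (8) and (9), the resulting test accepts $Y$ with probability at least $3/4-o(1)$, and it has level at least $N\beta^2/2+H$.

The log-likelihood ratio of $Y$ against pure noise is at most $N\beta^2/2$ with probability $1/2$. Hence this test accepts pure noise with probability at least $(1/4-o(1))e^{-N\beta^2/2}$, which contradicts its level. So we stop within $R+J$ steps.

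**The algorithm.** The procedures above depend on $x$ only through the sequence of cases and the indices chosen in Case 1. There are only constantly many such sequences. The algorithm guesses one, runs the resulting predictor, and outputs a random member of its list divided by $\beta$. It succeeds with constant probability.

Each step multiplies the running time by at most $n^{O(1)}e^{4\tau\ell}$. Since $R+J\le5N/\eta$ and $\log n=o(H)$, the total time is at most $n^{O(1)}e^{20\tau H/\eta}\le e^{\gamma H}$. ∎

## C Proof of Theorem 1(i) (Recovery above the Threshold)

### C.1 Auxiliary Results for Proving Theorem 1(i)

Let $\mathcal T$ be a fixed efficient enumeration of the compactly supported functions on $\mathbb R^2$ obtained by bilinear interpolation of rational values on a dyadic grid. These functions are bounded and Lipschitz, and they are dense in $L^2$ of every probability measure on $\mathbb R^2$. With the variables of (3), put
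$$\theta_T(s)=\mathbb E[\zeta T(y,\omega)],\qquad \nu_T(s)=\mathbb E[T(y,\omega)^2].$$

**Lemma 5.** *The function $\lambda$ is continuous on $(0,1]$. If $0<\lambda_0<\Lambda(\varepsilon)$, there are a finite set $\mathcal T_0\subset\mathcal T$ and $\theta_0>0$ such that, for each $s\in[\varepsilon,1]$, some $T\in\mathcal T_0$ satisfies*
$$\theta_T(s)\ge\theta_0,\qquad \theta_T(s)^2\ge\lambda_0\nu_T(s).$$

*Proof.* Let $p_s$ be the density of $(\omega,g)$, where $g=\sqrt{1-s^2}\,\omega+s\zeta$. As functions of $(\omega,g)$, both $p_s$ and $\zeta p_s$ depend continuously on $s$ in $L^1$. The law of $y$ given $g$ does not depend on $s$. So $\theta_T$ and $\nu_T$ are continuous in $s$, uniformly over measurable $T$ with $|T|\le M$.

We have $\lambda=\sup_T(2\theta_T-\nu_T)$, with the supremum attained at $T=\mathbb E[\zeta\mid y,\omega]$. By Jensen's inequality, restricting to $|T|\le M$ loses at most $\mathbb E(|\zeta|-M)_+^2$, uniformly in $s$. Thus $\lambda$ is continuous.

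For each $s$, approximate the maximizer by some $T\in\mathcal T$ with $\theta_T(s)>\lambda_0$ and $\theta_T(s)^2>\lambda_0\nu_T(s)$. These inequalities persist near $s$, and compactness completes the proof. ∎

The next lemma is a form of Bolthausen's conditioning technique [32].

**Lemma 6.** *Choose vectors $v_0,v_1,q_1,v_2,q_2,\dots$ adaptively in this order, revealing $Av_j$ or $A^Tq_j$ after each choice. Each $v_j\in\mathbb R^n$ is zero or a unit vector orthogonal to the earlier $v$'s, and likewise for $q_j\in\mathbb R^m$. Let $v_0=x$. On an enlarged probability space, there are standard Gaussian vectors $z_j,g_j$, each independent of the preceding history, such that $z_0=Ax$ and, for nonzero queries,*
$$Av_j-z_j\in\operatorname{span}(q_1,\dots,q_{j-1}),\qquad A^Tq_j-g_j\in\operatorname{span}(v_0,\dots,v_j).$$
*The history may include earlier $z$'s and $g$'s, and randomness independent of $A$. For nonzero $q_i,v_j$,*
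$$q_i^TAv_j=\langle q_i,z_j\rangle+\langle v_j,g_i\rangle+O_{\mathbb P}(1). \tag{10}$$

*Proof.* By induction, conditionally on the history, the block of $A$ between the orthogonal complements of the earlier queries is standard Gaussian. So the component of $Av_j$ orthogonal to the earlier $q$'s is standard Gaussian on that complement. Add an independent standard Gaussian vector on their span to obtain $z_j$. Define $g_j$ in the same way. For a zero query, draw an unused independent Gaussian vector.

If $j\le i$, then $q_i^TAv_j=\langle q_i,z_j\rangle$, and $\langle v_j,g_i\rangle$ is standard normal. If $j>i$, then $q_i^TAv_j=\langle v_j,g_i\rangle$, and $\langle q_i,z_j\rangle$ is standard normal. This proves (10). ∎

### C.2 Proof of Theorem 1(i)

Let $\kappa$ be the constant in the relevant part of Theorem 2, and suppose that $\alpha\Lambda(\varepsilon)\ge\kappa+\eta$. Put
$$\varrho=\frac{\kappa+\eta/2}{\kappa+3\eta/4}<1,$$
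and fix an integer $t_0$ with $\varrho^{t_0}\le\varepsilon^2/4$. Set aside $m_0=\lceil\sqrt{H\log n}\rceil=o(H)$ observations for validation. We keep the notation $A,y,m$ for the rest.

Apply Theorem 2 with a small margin, and with $\gamma/2$ in part (c). Then apply Lemma 2 with $\rho$ close to one and $\delta=n^{-3t_0-6}$. For each $\sigma$ with $H\sigma^2\ge\varepsilon^2/(8\alpha)$, we obtain a procedure $\mathsf D_\sigma$ and a set $\Omega_\sigma$ of Gaussian measure at least $1-\delta$. On any input within distance $\sigma$ of $x+\sigma\Omega_\sigma$, the procedure returns a list of size $n^{O(1)}$ which, with probability at least $1-\delta$, contains some $c$ with
$$\|c-x\|^2\le(\kappa+\eta/4)H\sigma^2. \tag{11}$$

**The algorithm.** The *grid* of a subspace is an $n^{-3}$-net of its ball of radius $n$. We build a tree of depth $t_0$. Each node carries subspaces $V\subset\mathbb R^n$ and $W\subset\mathbb R^m$. At the root, $V$ is a fixed line and $W=\{0\}$. At each node, enumerate:

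- $u$ in a symmetric $n^{-3}$-net of the unit sphere of $V$;
- $w$ in the grid of $V$, and $w'$ in the grid of $W$;
- $T$ among the first $n$ members of $\mathcal T$;
- multiples $\beta,\sigma$ of $n^{-3}$ in $(0,n]$, with $H\sigma^2\ge\varepsilon^2/(8\alpha)$.

For each choice, apply $T$ entrywise to compute
$$h=T(y,Au-w'),\qquad b=\beta A^Th-w.$$
For each $c$ in the list $\mathsf D_\sigma(b)$, create a child with subspaces $V+\operatorname{span}(c)$ and $W+\operatorname{span}(h)$. The candidates are the points in the sphere nets of all nodes. The dimensions and the depth are bounded, so the tree has size $n^{O(1)}$. This gives the claimed running times.

**A successful branch.** By Lemma 5, there is $\varepsilon'\in(\varepsilon/2,\varepsilon)$ with $\alpha\Lambda(\varepsilon')>\kappa+3\eta/4$. Take the set $\mathcal T_0$ for $\varepsilon'$ and $\lambda_0=(\kappa+3\eta/4)/\alpha$. For large $n$, the algorithm enumerates all its members.

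We select a branch using knowledge of $x$. Let $V_t,W_t$ be its subspaces at the start of round $t$, and put $d_t=\operatorname{dist}(x,V_t)$. We stop once $d_t\le\varepsilon'$. Otherwise, we show how to ensure $d_{t+1}^2\le\varrho d_t^2$ with probability $1-o(1)$.

Choose the queries of Lemma 6 by Gram–Schmidt, so that
$$\operatorname{span}(v_0,\dots,v_t)=\operatorname{span}(x)+V_t,\qquad \operatorname{span}(q_1,\dots,q_t)=W_{t+1}.$$
Use zero queries after stopping. Every selection below depends only on the history of these queries, so Lemma 6 applies. Write $Z=[z_0,\dots,z_{t_0}]$ and $\Gamma=[g_1,\dots,g_{t_0}]$. With probability $1-o(1)$, the following hold.

1. The operator norms of $A,Z,\Gamma$ are $O(\sqrt n)$, and the errors in (10) are at most $m^{1/4}$.
2. For all $T\in\mathcal T_0$, all unit $\mathsf u\in\mathbb R^{t_0+1}$ and all $j$, the quantities $\langle z_j,T(y,Z\mathsf u)\rangle/m$ and $\|T(y,Z\mathsf u)\|^2/m$ are within $o(1)$ of their means.
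3. We have $\Gamma\mathsf d\in\Omega_\sigma$ for every enumerated $\sigma$ and every $\mathsf d$ in a fixed $n^{-3}$-net of $\mathcal S^{t_0-1}$.

Item 2 is the uniform law of large numbers: the rows of $(y,Z)$ are i.i.d., and the summands are Lipschitz in $\mathsf u$ with integrable Lipschitz constants. Item 3 is a union bound over $O(n^{3t_0+4})$ pairs.

In round $t$, choose the net point $u$ that maximizes $\langle u,x\rangle$. Let $s=\operatorname{err}(u)$, so that $d_t\le s\le d_t+o(1)$. Choose $T\in\mathcal T_0$ for this $s$, and abbreviate $\theta=\theta_T(s)$ and $\nu=\nu_T(s)$.

Let $\mathsf u=(\langle u,v_j\rangle)_{j\le t}$, padded with zeros. By Lemma 6, the vector $Au-Z\mathsf u$ lies in $W_t$, and its norm is $O(\sqrt n)$. Choose $w'$ nearest to it. Then $\|h-T(y,Z\mathsf u)\|=O(n^{-3})$, and so $\|h\|^2/m=\nu+o(1)$.

Let $\mathsf h=(\langle h,q_i\rangle)_{i\le t}$, also padded with zeros. Its norm is $\|h\|$. By Lemma 6, the vector $A^Th-\Gamma\mathsf h$ lies in $\operatorname{span}(x)+V_t$. By (10), its inner product with each nonzero $v_j$, $j\le t$, is $\langle z_j,h\rangle+o(m)$.

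For a fixed $\mathsf u$, an entry of $T(y,Z\mathsf u)$ depends on the corresponding row of $Z$ only through two orthonormal coordinates. These are the entries $\omega$ of $Z\mathsf u$ and $\zeta$ of $(z_0-\langle u,x\rangle Z\mathsf u)/s$. Item 2 therefore gives
$$\frac{A^Th-\Gamma\mathsf h}m=\mathbb E[\omega T(y,\omega)]\,u+\theta\,\frac{x-\langle u,x\rangle u}s+\Delta,$$
where $\Delta\in\operatorname{span}(x)+V_t$ and $\|\Delta\|=o(1)$. Since $d_t>\varepsilon'$, the coefficient of $x$ in $\Delta$ is $o(1)$. Hence there are $\beta_*=(1+o(1))s/(m\theta)$ and $w_*\in V_t$ with $\|w_*\|=O(1)$ such that
$$\beta_*A^Th-w_*=x+\sigma_*\Gamma\frac{\mathsf h}{\|\mathsf h\|},\qquad \sigma_*^2=(1+o(1))\frac{s^2\nu}{m\theta^2}.$$
Because $\theta^2\le\nu$, we have $H\sigma_*^2\ge(1-o(1))\varepsilon^2/(4\alpha)$.

Round $\beta_*,w_*,\sigma_*$ and $\mathsf h/\|\mathsf h\|$ to net points $\beta,w,\sigma$ and $\mathsf d$. By item 1,
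$$\|b-x-\sigma\Gamma\mathsf d\|=O(n^{-2})\le\sigma.$$
By item 3 and (11), with conditional probability $1-o(1)$ the list contains some $c$ with
$$\|c-x\|^2\le(1+o(1))\frac{\kappa+\eta/4}{\kappa+3\eta/4}\,s^2\le\varrho d_t^2.$$
Follow that child. After at most $t_0$ rounds the distance is at most $\varepsilon'$. So, with probability $1-o(1)$, some candidate has error at most $\varepsilon'+o(1)$.

**Validation.** Enumerate the rationals as $\vartheta_1,\vartheta_2,\dots$. Using the held-out observations, output the candidate $u$ that maximizes
$$\sum_{j\le n}2^{-j}\Big|\frac1{m_0}\sum_{i=1}^{m_0}\mathbf 1\{y_i\le\vartheta_j\}\langle a_i,u\rangle\Big|.$$
The inner summands are sub-Gaussian, there are $n^{O(1)}$ pairs $(j,u)$, and $m_0/\log n\to\infty$. So, uniformly over the candidates, this score equals $c_f|\langle u,x\rangle|+o_{\mathbb P}(1)$, where
$$c_f=\sum_{j\ge1}2^{-j}\big|\mathbb E[g\mathbf 1\{f(g)\le\vartheta_j\}]\big|.$$
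If $c_f$ were zero, then $\mathbb E[g\mid f(g)]=0$, contradicting $\lambda(1)>0$. Thus $\operatorname{err}(\hat x)\le\varepsilon'+o_{\mathbb P}(1)$. ∎

## D Proof of Theorem 1(ii) (Query Lower Bound)

Fix a unit vector $e$ and put $d=n-1$. Let $u$ be uniform on the unit sphere of $e^\perp$, and take
$$x=\sqrt{1-s^2}\,e+su.$$

### D.1 Auxiliary Result for Proving Theorem 1(ii)

**Lemma 7.** *For each $\chi>0$ there is $c_1>0$ with the following property. If a unit vector $q\in e^\perp$ is a function of $(A,y)$ and independent randomness, then*
$$\mathbb P\Big(\sqrt d\,\langle q,u\rangle>\big(\sqrt{\lambda(s)}+\chi\big)\sqrt m\Big)\le e^{-c_1m}.$$

*Proof.* Let $A_\perp\in\mathbb R^{m\times d}$ be the restriction of $A$ to $e^\perp$. Put $z=A_\perp u$ and $\omega=Ae$. Let $\mathcal E$ be the event that $\|z\|^2\le2m$ and all $m$ singular values of $A_\perp$ lie within $2\sqrt m$ of $\sqrt d$. Standard Gaussian bounds give $\mathbb P(\mathcal E^c)\le e^{-\Omega(m)}$.

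Given $(A,z,y)$, we have $u=A_\perp^+z+u_\perp$. Here $A_\perp^+$ is the pseudoinverse, and $u_\perp$ is uniform on a sphere of radius at most one in $\ker A_\perp$. By concentration on the sphere, except with probability $e^{-\Omega(m)}$,
$$\sqrt d\,\langle q,u\rangle\le\langle v,z\rangle+\chi\sqrt m,\qquad v=\sqrt d\,(A_\perp^+)^Tq.$$
On $\mathcal E$, we have $\|v\|\le1+o(1)$.

Put $\Sigma=A_\perp A_\perp^T$. The conditional density of $z$ given $A$ is
$$\frac{\Gamma(d/2)}{\pi^{m/2}\,\Gamma((d-m)/2)\sqrt{\det\Sigma}}\big(1-z^T\Sigma^{-1}z\big)_+^{(d-m-2)/2}.$$
The ratio of gamma functions is at most $(d/2)^{m/2}$, and $m/d\to0$. So on $\mathcal E$ this density is at most $e^{o(m)}$ times the standard Gaussian density. It therefore suffices to bound $\langle v,z\rangle$, with failure probability $e^{-\Omega(m)}$, under the law in which $z\sim\mathcal N(0,I_m)$ is independent of $A$ and $y_i=f_i(\sqrt{1-s^2}\,\omega_i+sz_i)$.

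Under this law, the triples $(\omega_i,z_i,y_i)$ are i.i.d., and the $z_i$ are independent given $(A,y)$. Let $z_i'=z_i\mathbf 1\{|z_i|\le M\}$, with the constant $M$ chosen so that $\mathbb E(z_i-z_i')^2\le\chi^2$. Put $\bar z_i=\mathbb E[z_i'\mid\omega_i,y_i]$. Then $|\bar z_i|\le M$ and $(\mathbb E\bar z_i^2)^{1/2}\le\sqrt{\lambda(s)}+\chi$. Except with probability $e^{-\Omega(m)}$,
$$\|z-z'\|\le2\chi\sqrt m,\qquad \|\bar z\|\le\big(\sqrt{\lambda(s)}+2\chi\big)\sqrt m,\qquad \langle v,z'-\bar z\rangle\le\chi\|v\|\sqrt m.$$
The first two are Chernoff bounds. The third is Hoeffding's inequality, applied conditionally on $(A,y,q)$. Together they give $\langle v,z\rangle\le\|v\|(\sqrt{\lambda(s)}+5\chi)\sqrt m$. Replacing $\chi$ by $\chi/7$ proves the lemma. ∎

### D.2 Proof of Theorem 1(ii)

**The model.** As in the lower bounds of [15, 16], we place many separated signals in the range. Let $\Theta=\arcsin s$ and $M=\lfloor(Lr/4)^k\rfloor=e^{(1-o(1))H}$. By a volume argument, $B_2^k(r)$ contains $M$ disjoint open balls $\mathcal B_j$ of radius $\Theta/L$. Denote their centers by $z_j$.

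Draw $u_1,\dots,u_M$ independently and uniformly from the unit sphere of $e^\perp$. Define
$$G'(z)=\cos\big(\Theta-L\|z-z_j\|\big)\,e+\sin\big(\Theta-L\|z-z_j\|\big)\,u_j\qquad(z\in\mathcal B_j),$$
and put $G'(z)=e$ elsewhere. This map is $L$-Lipschitz and takes values in $\mathcal S^{n-1}$.

Choose an independent uniform index $J$. Let $G$ be defined in the same way, with $u_J$ replaced by $u$. Then $x=G(z_J)$.

Choose $\chi>0$ and $\eta\in(0,1/10)$ such that $\alpha(\sqrt{\lambda(s)}+\chi)^2<2(1-3\eta)$. Put $t=\sqrt{2(1-3\eta)H/d}$, which tends to zero. Spherical caps at heights $t\pm2/d$ have measure $e^{-(1-3\eta+o(1))H}$. Apply Chernoff bounds over a $(1/d)$-net of directions, which has at most $(3d)^d$ points. Since $d\log(3d)=e^{o(H)}$, with probability $1-o(1)$ we have
$$e^{2\eta H}\le\#\{j:\langle q,u_j\rangle>t\}\le e^{4\eta H}\qquad\text{for all unit }q\in e^\perp. \tag{12}$$
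Condition on a model $G'$ satisfying (12).

**A reference run.** Run the algorithm on the true data $(A,y)$, but answer its queries using $G'$. Each query is then a function of $(A,y)$ and independent randomness, and it is independent of $J$. We show that $G$ would give nearly the same answer.

An evaluation query lies in $\mathcal B_J$ with probability at most $1/M$. Otherwise the two answers agree.

Consider a projection or denoising query at $b$. Since the range lies on the sphere, projection maximizes $\langle b,G(z)\rangle$. Denoising averages $G(z)$ with weights proportional to $\exp(\langle b,G(z)\rangle/\sigma^2)$.

Suppose first that $b$ has a nonzero component in $e^\perp$, with direction $q$. By Lemma 7 and (12), both $\langle q,u\rangle$ and $\langle q,u_J\rangle$ are at most $t$, except with probability $e^{-c_1m}+e^{-H/2}$. In that case, at least $e^{2\eta H}$ indices $j\ne J$ have $\langle q,u_j\rangle>t$. For each of them, translating a point of $\mathcal B_J$ to $\mathcal B_j$ strictly increases the inner product of its image with $b$, under either model. This has two consequences.

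- The ball $\mathcal B_J$ contains no maximizer under either model, so the projection answers agree.
- Its normalized weight is at most $e^{-2\eta H}$ under both models, so the exact denoisers differ by at most $4e^{-2\eta H}$. After the oracle noise is added, the answers have total variation distance at most $e^{-\eta H}$.

If $b$ is a multiple of $e$, then $\langle b,G\rangle=\langle b,G'\rangle$ everywhere. The selected maximizer lies in $\mathcal B_J$ with probability at most $1/M$, and that ball has normalized weight at most $1/M$. So the same bounds hold.

**Conclusion.** We can couple the true run and the reference run so that each query causes a first disagreement with probability $e^{-\Omega(H)}$. For small enough $c_0$, a union bound over $e^{c_0H}$ queries shows that the outputs agree with probability $1-o(1)$.

Apply Lemma 7 to both signs of the component of the reference output in $e^\perp$. With probability $1-o(1)$, we get $|\langle\hat x,u\rangle|\le t$, and hence
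$$|\langle\hat x,x\rangle|\le\sqrt{1-s^2}+t.$$
Thus $\operatorname{err}(\hat x)\ge s-o(1)$. Averaging over $(G,x)$ gives a deterministic instance with this property. Finally, if $\alpha\Lambda(\varepsilon)<2$, continuity of $\lambda$ provides some $s>\varepsilon$ with $\alpha\lambda(s)<2$. ∎

## E Proof of Corollary 1 (Non-Iterative Recovery)

Write $\lambda=\lambda(1)$, $h=T(y)$ and $P^\perp=I_n-xx^T$. As in [1, 3], we have
$$A^Th=\langle Ax,h\rangle\,x+\|h\|P^\perp g,$$
where $g$ is standard Gaussian and independent of $(Ax,h)$. By the law of large numbers, both $\langle Ax,h\rangle/m$ and $\|h\|^2/m$ tend to $\lambda$.

Let $\Theta$ be the angle between $\hat x$ and $x$. Optimality of the projection gives $\langle A^Th,\hat x\rangle\ge\langle A^Th,x\rangle$, so
$$1-\cos\Theta\le\frac{1+o_{\mathbb P}(1)}{\sqrt{m\lambda}}\langle g,P^\perp\hat x\rangle.$$
For each fixed $t>0$, apply Lemma 1 with $F=P^\perp G$ and $\beta=t\sqrt H$, followed by Markov's inequality. This gives
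$$\langle g,P^\perp\hat x\rangle\le\sqrt H\Big(\frac1t+\frac t2\sin^2\Theta+o_{\mathbb P}(1)\Big).$$
Minimizing over increasingly fine finite sets of $t$ yields $\langle g,P^\perp\hat x\rangle\le\sqrt{2H}(\sin\Theta+o_{\mathbb P}(1))$. Therefore
$$\tan(\Theta/2)\le\sqrt{2/(\alpha\lambda)}+o_{\mathbb P}(1),$$
which is the claimed bound on $\cos\Theta$. The converse is Theorem 1(ii) with $s=1$. ∎
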